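# An unbounded gap between moments and autocorrelations in cryo-EM with nearly uniform orientations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what it costs not to know the particle positions in single-particle cryo-electron microscopy (cryo-EM). Balanov, Bendory and Edidin showed that, without projection and under a boundary condition, rotational moments of order $d$ can be extracted from autocorrelations of order $d+2$. They carried this over to cryo-EM for volumes that are constant on their bounding sphere, and asked about other envelopes.

We show that for general envelopes no fixed order suffices. For every $K$ we construct two non-congruent polynomial volumes and one smooth, non-uniform rotation distribution. The volumes are arbitrarily close to the homogeneous ball, and the distribution is arbitrarily close to uniform. Each volume is determined, among all square-integrable functions on the ball, by the first two moments of its centered projections. Yet their single-particle autocorrelations agree up to order $K$.

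At noise level $\sigma$, distinguishing the volumes requires at least a constant times $\sigma^{2K+2}$ images with uniform cyclic shifts. In a well-separated micrograph of small density $\gamma$, it requires at least a constant times $\gamma^{-1}\min\{\sigma^{2K+2},\sigma^2\gamma^{-K}\}$ particles. The density must enter this bound. At fixed density, for a compact finite-dimensional class, a known rotation distribution and $d\ge2$, correlations between different particles restore the exponent $2d+4$.

## 1 Introduction

### 1.1 Problem setup

We consider the recovery of a volume $f$, supported in the unit ball of $\mathbb R^3$, from a micrograph
$$
y(x)=\sum_{i=1}^N \Pi(R_i\cdot f)(x-x_i)+\sigma\,\xi(x),\qquad x\in\mathbb R^2. \tag{1.1}
$$
Here $\Pi$ integrates along the third coordinate, and $\xi$ is standard white noise. The rotations $R_i\in\mathsf{SO}(3)$ are drawn independently from a known distribution $\rho$. Neither the rotations nor the positions $x_i$ are observed. When $\sigma$ is large, the particles cannot be located one at a time, and one has to work with statistics that ignore their positions [7].

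### 1.2 Method of moments for cryo-EM

If the positions were known, one could estimate the *moments* of the centered projections. If order $d$ is the first to identify the volume, the sample complexity scales as $\sigma^{2d}$ [1, 6]. With unknown positions, the natural substitutes are the *autocorrelations*, which are the moments integrated over all translations.

Balanov, Bendory and Edidin [2] related the two in the model without projection. They use two arguments of an autocorrelation of order $d+2$ to pin the particle at antipodal boundary points, and the other $d$ arguments then give a moment. For well-separated particles of density $\gamma$, they obtain the upper bound $\sigma^{2d+4}\gamma^{-1}$ [2, Theorems 3.6 and 5.7, Remark 5.8].

Pinning weights each particle by the antipodal correlation of its boundary values. Without projection, this weight does not depend on the rotation. With projection, it can depend on the viewing direction. The extension to cryo-EM in [2, Corollary 7.2] therefore assumes that the *envelope* $f|_{S^2}$ is a nonzero constant, and relaxing that assumption is left open there.

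### 1.3 Motivating questions and main contributions

**Extraction under projection.** The first question is algebraic.

> *If the envelope is positive but not constant, how many additional orders are needed to recover the moments from the autocorrelations?*

No fixed number is enough, even next to the most symmetric instance of the problem.

**Theorem 1.1 (Informal: no extraction of bounded order).** *For every $K$ there are two non-congruent volumes, arbitrarily close to the homogeneous ball, and a non-uniform distribution $\rho$, arbitrarily close to uniform, with the following properties. Two moments determine each volume, but the autocorrelations of the volumes agree up to order $K$.*

**The sample complexity problem.** An estimator is free to use other statistics, which leads to the second question.

> *Does this obstruction limit every estimator?*

It does in sparse micrographs, but not at a fixed density.

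**Theorem 1.2 (Informal: sample complexity).** *Up to constants depending on the example, distinguishing the volumes of Theorem 1.1 requires at least $\sigma^{2K+2}$ images with uniform cyclic shifts. In a well-separated micrograph with $\gamma\le1/25$ and worst-case positions, it requires at least $\gamma^{-1}\min\{\sigma^{2K+2},\sigma^2\gamma^{-K}\}$ particles.*

*At fixed $\gamma$ and known $\rho$, however, $\omega(\sigma^{2d+4})$ well-separated particles suffice for any volume with nonzero second moment that is identified by $d\geq 2$ moments within a compact, finite-dimensional class of continuous volumes.*

In particular, cryo-EM admits no general sample complexity bound that is polynomial in $\sigma$ and $1/\gamma$ with degree depending only on $d$.

**Work structure.** Section 2 states the models and discusses earlier work. Section 3 presents the example. Sections 4 and 5 give its statistical consequences and the upper bound, and Section 6 lists open questions. The proofs are in the appendices.

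## 2 Problem statements

**Notation.** Let $\mathcal B$ be the closed unit ball in $\mathbb R^3$. A *volume* is a real function in $L^2(\mathcal B)$, extended by zero. We call it polynomial, or continuous, if its restriction to $\mathcal B$ is. Two volumes are *congruent* if they differ by an isometry of $\mathbb R^3$, reflections included.

We write $(R\cdot f)(x)=f(R^{-1}x)$ and $\Pi_Rf=\Pi(R\cdot f)$. The *viewing direction* of $R$ is $R^{-1}e_3$. The rotation by $\theta$ about $e_3$ is $Z_\theta$, so $\Pi_{Z_\theta R}f$ is an in-plane rotation of $\Pi_Rf$. Densities on $\mathsf{SO}(3)$ are taken with respect to the Haar probability measure $dR$. The noise level $\sigma\ge1$ is known.

### 2.1 Centered and shifted projections

**Problem 2.1 (Centered projections).** Estimate $f$ from $N$ independent images $\Pi_{R_i}f+\sigma\xi_i$, where $R_i\sim\rho$.

**Problem 2.2 (Shifted projections).** Estimate $f$ from $N$ independent images $\Pi_{R_i}f(\cdot-x_i)+\sigma\xi_i$ on a fixed square torus of side at least $4$. The shifts $x_i$ are uniform and independent of the rotations $R_i\sim\rho$.

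### 2.2 The micrograph model

**Problem 2.3 (Well-separated micrograph).** Estimate $f$ from (1.1), observed on a square $\Omega$ of area $4\pi N/\gamma$. The positions are deterministic and unknown. Their pairwise distances exceed $4$, and the unit disks around them lie in $\Omega$.

The separation condition and the normalization of $\gamma$ are those of [2, Section 5].

### 2.3 Prior work

**Centered projections.** The method of moments for cryo-EM goes back to Kam [11]. Non-uniform rotations can make two moments informative [8, 14]. For uniform rotations, projected and unprojected moments are compared in [3], and three moments identify generic volumes in a spherical-shell model [4]. These results assume known centers.

**Unknown positions.** Reconstruction from micrograph autocorrelations was proposed in [7]. The lower bounds in [2, 5] are obtained by revealing the positions, so they cannot measure the cost of not knowing them. In [12], the distribution of distances between neighbors enters the autocorrelations as a nuisance parameter.

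**Signals that require high moments.** Signals with sparse spectrum can share many moments under a cyclic group [9, 10], and we use this device as one ingredient. Such signals are already hard when centered, so by themselves they give no gap. We also use the classical construction of objects that are invisible in finitely many projections; see [13].

**Our contribution relative to prior art.** To our knowledge, no unbounded gap between centered moments and autocorrelations was previously known for cryo-EM. The new ingredient is a finite set of views whose polynomial extrapolation imitates a translation to high order.

## 3 Failure of the extraction of moments from autocorrelations

### 3.1 Moments and autocorrelations

**Definition 3.1.** For $x_1,\dots,x_j\in\mathbb R^2$, the moment and the autocorrelation of order $j$ are
$$
M^{(j)}_{f,\rho}(x_1,\dots,x_j)=\int\prod_{a=1}^j\Pi_Rf(x_a)\,d\rho(R),
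$$
$$
A^{(j)}_{f,\rho}(x_1,\dots,x_j)=\int_{\mathbb R^2}M^{(j)}_{f,\rho}(x_1+z,\dots,x_j+z)\,dz .
$$

As in [2], these are single-particle quantities. We impose no restriction on the lags.

### 3.2 The example

**Theorem 3.2 (Two moments identify, $K$ autocorrelations do not).** *Let $K\ge2$ and $0<\varepsilon<1$. There are polynomial volumes $f_+,f_-$ and a smooth probability density $\rho$ on $\mathsf{SO}(3)$ such that:*

1. *$|f_\pm-1|<\varepsilon$ on $\mathcal B$ and $|\rho-1|<\varepsilon$ on $\mathsf{SO}(3)$. The viewing direction is exactly uniform under $\rho$.*
2. *$A^{(j)}_{f_+,\rho}=A^{(j)}_{f_-,\rho}$ for $1\le j\le K$.*
3. *If $f\in\{f_+,f_-\}$ and a volume $\tilde f$ satisfies $M^{(j)}_{\tilde f,\rho}=M^{(j)}_{f,\rho}$ for $j=1,2$, then $\tilde f=f$.*
4. *$f_+$ and $f_-$ are not congruent.*

Both volumes are continuous and positive on $\mathcal B$, so they satisfy Assumptions 2.6 and 2.7 of [2]. Their unprojected moments determine their projected ones. By [2, Theorem 3.6], their unprojected autocorrelations of order at most four therefore identify them. The gap is created by the projection.

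Part 2 follows from an exact identity, which also drives the lower bounds. Let $\nabla_a$ denote the gradient in $x_a$.

**Proposition 3.3.** *For the example of Theorem 3.2 there are an odd integer $m\ge K$, a constant $\kappa>0$, and a nonzero radial function $U\in C^m(\mathbb R^2)$ supported in the unit disk, such that*
$$
M^{(j)}_{f_+,\rho}-M^{(j)}_{f_-,\rho}=\kappa\,H(\nabla_1+\dots+\nabla_j)\,U^{\otimes j},\qquad 1\le j\le K, \tag{3.1}
$$
*where $H(z_1,z_2)=\operatorname{Re}(z_1+iz_2)^m$.*

**The proof idea.** We split the homogeneous ball into a core, with projection $U$, and a remainder that carries the envelope. After a small perturbation, finitely many projections belong to the family
$$
F(t,s)=\sum_{n=0}^m\frac{(t\cdot\nabla)^nU}{n!}+sJ,\qquad t\in\mathbb R^2,\ s\in\mathbb R, \tag{3.2}
$$
for a fixed image $J$. The actual views have $s$ close to $1$. Since $F^{\otimes j}$ is polynomial in $(t,s)$, a signed combination of these views can differentiate it at $(0,0)$. There the envelope is absent, and changing $t$ translates the image to order $m$. Moments detect this change, while autocorrelations do not.

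In Theorem 3.2 the in-plane angle is non-uniform. The extraction formula of [2] does not involve $\rho$, and formulas of that kind fail even when the in-plane angle is uniform.

**Proposition 3.4.** *There is a smooth probability density $\rho'$, invariant under in-plane rotations and with $|\rho'-1|<\varepsilon$, such that $A^{(j)}_{f_+,\rho'}=A^{(j)}_{f_+,1}$ for $j\le K$, but $M^{(1)}_{f_+,\rho'}\ne M^{(1)}_{f_+,1}$.*

The results of this section are proved in Appendix A.

## 4 Sample complexity under unknown shifts

We say that $f_+$ and $f_-$ are *indistinguishable* if every test errs with probability at least $1/3$ on one of them. In Problem 2.3, the error is maximized over admissible positions. The two volumes are not congruent, so a lower bound for testing is also a lower bound for accurate orbit recovery.

In Problem 2.1, their first moments differ by (3.1), so $O(\sigma^2)$ images distinguish them. By part 3 of Theorem 3.2, fitting two empirical moments recovers either volume from $\omega(\sigma^4)$ centered images, within any compact finite-dimensional class containing it. Shifts change the exponent.

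**Theorem 4.1.** *For the example of Theorem 3.2 there is $c_0>0$ such that, in Problem 2.2, the volumes $f_\pm$ are indistinguishable whenever $N\le c_0\sigma^{2K+2}$.*

The proof is in Appendix B.

## 5 Sample complexity of the micrograph model

### 5.1 Lower bound

**Theorem 5.1.** *For the example of Theorem 3.2 there is $c_0>0$ with the following property. In Problem 2.3, for all $\sigma\ge1$ and $0<\gamma\le1/25$, the volumes $f_\pm$ are indistinguishable whenever*
$$
N\le c_0\,\gamma^{-1}\min\{\sigma^{2K+2},\ \sigma^2\gamma^{-K}\}.
$$

The proof is in Appendix B. As an illustration, take $\gamma=\sigma^{-2}$. With $d=2$, the expression $\sigma^{2d+4}\gamma^{-1}$ equals $\sigma^{10}$, whereas the example needs more than $c_0\sigma^{2K+4}$ particles. The same choice excludes every bound $C_{f,\rho}(\sigma/\gamma)^a$ in which $a$ depends only on $d$.

### 5.2 Upper bound at fixed density

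A particle can also be located relative to a neighbor, whose rotation is independent of its own. This removes the view-dependent weight, and explains why $\gamma$ must appear inside the minimum above.

**Theorem 5.2.** *Let $\Theta$ be a compact subset of a finite-dimensional, rotation-invariant space of continuous volumes. Fix a known distribution $\rho$, a density $\gamma>0$, and $d\ge2$. Let $f\in\Theta$ satisfy $M^{(2)}_{f,\rho}\neq0$. Suppose that every volume in $\Theta$ with the same moments as $f$ up to order $d$ is congruent to $f$.*

*Then there is an estimator for Problem 2.3, not depending on $f$, whose $L^2$ distance to the congruence class of $f$ tends to zero in probability as $N/\sigma^{2d+4}\to\infty$. The convergence is uniform over admissible positions.*

No assumption on the envelope is needed. The proof is in Appendix C.

## 6 Implications and outlook

### 6.1 Implications for cryo-EM

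The constant-envelope assumption of [2] plays different roles in its different conclusions. For the extraction from single-particle autocorrelations, it cannot be replaced by positivity, or by any tolerance around a constant. The same holds for sample complexity bounds that are polynomial in both $\sigma$ and $1/\gamma$. For the exponent of $\sigma$ at fixed density, it can be dropped under the hypotheses of Theorem 5.2, provided that correlations between particles are used.

### 6.2 Open questions

**Exactly uniform rotations.** Our distribution is tailored to the volumes. We do not know whether the gap is bounded when $\rho$ is exactly Haar.

**Typical instances.** The examples are worst-case constructions. Their degree grows with $K$, and the constant $c_0$ depends on the example. They give no lower bound for generic volumes.

**Intermediate densities.** Theorems 5.1 and 5.2 do not determine the sharp joint dependence on $\sigma$ and $\gamma$.

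## Appendix A. Construction of the example

Fix an odd integer $m\ge K$, the odd integer $c=3m+2$, and a prime $p>2c$. Let $\Gamma$ be the group generated by $Z_{2\pi/p}$. The character $\chi(Z_\theta)=e^{ic\theta}$ of $\Gamma$ has order $p$.

Let $t(R)\in\mathbb R^2$ consist of the first two coordinates of $Re_3$. For a polynomial $G$ on $\mathbb R^3$, put $G_R(\zeta)=G(R^{-1}(\zeta,0))$ for $\zeta\in\mathbb R^2$. The Fourier slice theorem states that $\widehat{\Pi_Rf}(\zeta)=\hat f(R^{-1}(\zeta,0))$. For radial $\phi$, it gives
$$
\Pi_R\big(G(\partial)\phi\big)=G_R(\partial)\,\Pi\phi. \tag{A.1}
$$
For $G(k)=k_3$ we have $G_R(\zeta)=t(R)\cdot\zeta$. By a *form* we mean a real homogeneous polynomial.

### A.1 Choice of the views

Let $\mathcal Q$ be the space of real polynomials in $(t,s)\in\mathbb R^2\times\mathbb R$ of total degree at most $Km$, and let $I=\dim\mathcal Q$. Given rotations $R_1,\dots,R_I$, set
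$$
n_i=R_i^{-1}e_3,\qquad D(k)=\prod_{i=1}^I\prod_{g\in\Gamma}(n_i\cdot gk),\qquad D_i(k)=\frac{D(k)}{n_i\cdot k},\qquad E_i=(D_i)_{R_i}.
$$
The form $D$ is $\Gamma$-invariant.

**Lemma A.1.** *There are rotations $R_i$ and real numbers $s_i^0$ such that:*

- *(a) no nonzero element of $\mathcal Q$ vanishes at all the points $(t(R_i),s_i^0)$;*
- *(b) the numbers $|n_i\cdot e_3|$ are distinct and lie in $(0,1)$, and $n_1\cdot e_2=0$;*
- *(c) the binary forms $E_i$ are nonzero and pairwise coprime.*

*Proof.* The image of $t$ is the unit disk, so (a) can be arranged. It says that a determinant is nonzero, and hence survives small perturbations. Such a perturbation gives the first part of (b). Replacing $R_1$ by a suitable $R_1Z_\theta$ gives the second part and leaves $t(R_1)$ unchanged.

By (b), the $Ip$ linear factors of $D$ are pairwise non-proportional. Hence $E_i$ is a product of $Ip-1$ nonzero real linear forms. Replacing $R_i$ by $Z_{\theta_i}R_i$ leaves all viewing directions unchanged and rotates the zero lines of $E_i$ by $\theta_i$. Generic small angles $\theta_i$ give (c). ∎

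Fix these data and an even integer $L\ge I^2p$. For small $\delta>0$, put $s_i=1+\delta s_i^0$.

**Lemma A.2.** *There are a $\Gamma$-invariant form $G$ on $\mathbb R^3$ and a form $G^\circ$ on $\mathbb R^2$, both of degree $L$ and depending on $\delta$, such that $G_{R_i}=s_iG^\circ$ for every $i$. Moreover, $G\to|k|^L$ as $\delta\to0$.*

*Proof.* The ideal generated by two coprime binary forms contains every form whose degree is at least the sum of their degrees. Apply this to $E_i$ and $\prod_{j\ne i}E_j$. We obtain forms $b_i$ of degree $L$, independent of $\delta$, with
$$
b_i\equiv|\zeta|^L \pmod{E_i},\qquad b_i\equiv0\pmod{E_j}\quad(j\ne i).
$$
Set $G^\circ=|\zeta|^L+\sum_i(s_i^{-1}-1)b_i$. Then $s_iG^\circ-|\zeta|^L=E_i\beta_i$ for forms $\beta_i$ that tend to zero with $\delta$.

Let $B_i(k)$ be $\beta_i$ evaluated at the first two coordinates of $R_ik$, so that $(B_i)_{R_i}=\beta_i$. Define
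$$
G(k)=|k|^L+\sum_{i=1}^I\sum_{g\in\Gamma}(D_iB_i)(gk).
$$
This form is $\Gamma$-invariant and tends to $|k|^L$. The term indexed by $(i,g)$ is divisible by $n_j\cdot k$ unless $(i,g)=(j,\mathrm{id})$. Therefore $G_{R_j}=|\zeta|^L+E_j\beta_j=s_jG^\circ$. ∎

### A.2 The volumes

Let $q=1-|x|^2$. Polynomials in $x$ are restricted to $\mathcal B$ and extended by zero. For a polynomial divisible by $q^n$, this extension commutes with derivatives of order at most $n$. We have
$$
\Delta q^n=4n(n-1)q^{n-2}-2n(2n+1)q^{n-1}.
$$
Thus $\Delta^{L/2}q^{L+j}$ is a positive multiple of $q^j$ plus higher powers of $q$. Solving a triangular system gives $\phi\in\operatorname{span}\{q^L,\dots,q^{L+m-1}\}$ such that
$$
u:=1-\Delta^{L/2}\phi\quad\text{is divisible by }q^m .
$$
Note that $\int u=|\mathcal B|\ne0$. The image $U=\Pi u$ is radial. It belongs to $C^m$, because $\Pi q^n$ is a multiple of $(1-|x|^2)_+^{n+1/2}$.

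Let $W(k)=D(k)^2\operatorname{Re}(k_1+ik_2)^c$, a form of odd degree. Define
$$
a_\pm=\sum_{n=0}^m\frac{(\pm\delta\,\partial_3)^nu}{n!},\qquad v=G(\partial)\phi,\qquad w=\delta\,W(\partial)\,q^{\deg W},
$$
$$
f_\pm=a_\pm+v+w .
$$
These are polynomial volumes. As $\delta\to0$, the volumes $f_\pm$ converge uniformly on $\mathcal B$ to $u+\Delta^{L/2}\phi=1$. Fix $\delta>0$ so small that $|f_\pm-1|<\varepsilon$.

For $g\in\Gamma$ we have $t(R_ig)=t(R_i)$, $G_{R_ig}=s_iG^\circ$ and $W_{R_ig}=0$. Take $J=G^\circ(\partial)\Pi\phi$ in (3.2). Then (A.1) gives
$$
\Pi_{R_ig}f_\pm=F\big(\pm\delta\,t(R_i),\,s_i\big). \tag{A.2}
$$

We next record the harmonic content of $f_\pm$. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with the inner product of normalized surface measure. *Zonal* means invariant under all $Z_\theta$. On a sphere $|k|=r$:

- $\hat a_\pm$ is zonal, with degrees at most $m$. Its coefficient in degree $m$ is a nonzero multiple of $r^m\hat u(r)$.
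- $\hat v$ is a multiple of $G|_{S^2}$. Its components have even degree and are $\Gamma$-invariant, hence zonal in degrees below $p$.
- $\hat w$ is a multiple of $W|_{S^2}$. Its components have odd degree and azimuthal orders congruent to $\pm c$ modulo $p$. Since $p>2c$, their degrees are at least $c$.

With $\Lambda=\max\{L,\deg W\}$, we may therefore write
$$
\hat f_\pm(r\omega)=\sum_{\ell=0}^{\Lambda}\alpha^\pm_\ell(r)\,Y_\ell(\omega), \tag{A.3}
$$
where the $Y_\ell\in\mathcal H_\ell$ are real unit vectors independent of $r$. They can be chosen as follows:

- For $\ell<c$, $Y_\ell$ is a positive multiple of the Legendre polynomial $P_\ell(\omega_3)$.
- For even $\ell$, $Y_\ell$ is $\Gamma$-invariant.
- For odd $\ell\ge c$, $Y_\ell$ is the real part of a harmonic on which $\Gamma$ acts by $\chi$.

Also $\alpha^\pm_m\not\equiv0$, and $\alpha_\ell^\pm\equiv0$ for odd $\ell$ with $m<\ell<c$.

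### A.3 The rotation distribution

A function $\Phi$ on $\mathsf{SO}(3)$ has *in-plane frequency* $n$ if $\Phi(Z_\theta R)=e^{-in\theta}\Phi(R)$. Its Haar integral then vanishes unless $n=0$. For a function $Y$ on $S^2$, let
$$
[Y]_n(R)=\frac1{2\pi}\int_0^{2\pi}Y\big(R^{-1}(\omega_\psi,0)\big)e^{-in\psi}\,d\psi,\qquad \omega_\psi=(\cos\psi,\sin\psi).
$$
Put $\tau(R)=t_1(R)+it_2(R)$. We use three facts.

- **(F1)** $[Y]_n$ has in-plane frequency $n$. For $Y\in\mathcal H_\ell$, it is a matrix coefficient of degree $\ell$, and it vanishes if $|n|>\ell$ or $n-\ell$ is odd.
- **(F2)** For $Y,Y'\in\mathcal H_\ell$, we have $\int[Y]_\ell\overline{[Y']_\ell}\,dR=\kappa_\ell\langle Y,Y'\rangle$ with $\kappa_\ell>0$. This is Schur orthogonality. The constant is nonzero because $[Y]_\ell(\mathrm{id})=1$ for $Y=(\omega_1+i\omega_2)^\ell$.
- **(F3)** For $\ell<c$, $[Y_\ell]_\ell$ is a positive multiple of $\bar\tau^\ell$. Indeed, up to a positive factor it is the top Fourier coefficient of $\psi\mapsto P_\ell(t(R)\cdot\omega_\psi)$.

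The space $\mathcal Q$ is invariant under affine changes of $s$. By Lemma A.1(a), there are real weights $\lambda_i$ such that
$$
\sum_i\lambda_i\,Q(t(R_i),s_i)=\text{the coefficient of the monomial }t_1^m\text{ in }Q,\qquad Q\in\mathcal Q. \tag{A.4}
$$
Define the linear functional
$$
\nu(\Phi)=\sum_i\frac{\lambda_i}{p}\sum_{g\in\Gamma}\frac1{\pi}\int_0^{2\pi}\cos(m\theta)\,\Phi(Z_\theta R_ig)\,d\theta .
$$
Let $\mathcal P$ be the finite-dimensional span of the matrix coefficients of degree at most $K\Lambda$. There is a unique $h\in\mathcal P$ with $\int\Phi h\,dR=\nu(\Phi)$ for all $\Phi\in\mathcal P$. It is real and smooth. Since $\nu$ annihilates all in-plane frequencies other than $\pm m$, only these two occur in $h$.

Let $S=\{1\le\ell\le\Lambda:\ \ell\text{ is even or }\ell\ge c\}$, so that $m\notin S$. Set
$$
\rho=1+\eta h+2\eta\sum_{\ell\in S}\operatorname{Re}[Y_\ell]_\ell, \tag{A.5}
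$$
where $\eta>0$ is so small that $|\rho-1|<\varepsilon$. The average of $\rho(Z_\theta R)$ over $\theta$ equals $1$ for every $R$. Hence $\rho$ is a probability density with uniform viewing direction. This proves part 1 of Theorem 3.2.

### A.4 Proof of Proposition 3.3 and of part 2

Write $\rho=\rho_e+\rho_o+\eta h$. Here $\rho_e$ consists of the constant and the terms with even $\ell$, and $\rho_o$ consists of the terms with odd $\ell$. Fix $j\le K$.

**Step 1: $\rho_e+\rho_o$ contributes equally to both moments.** Put $f_0=a_++v$, which is $\Gamma$-invariant. Then $f_+=f_0+w$ and $f_-(x)=(f_0-w)(-x)$. Replacing $x$ by $-x$ rotates every projection by $\pi$. Under $R\mapsto Z_\pi R$, the function $\rho_e$ is even and $\rho_o$ is odd. It therefore suffices to prove
$$
\int\big(\Pi_R(f_0+w)\big)^{\otimes j}(\rho_e+\rho_o)\,dR=\int\big(\Pi_R(f_0-w)\big)^{\otimes j}(\rho_e-\rho_o)\,dR. \tag{A.6}
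$$
Write $w=w'+\overline{w'}$, where $\Gamma$ acts on $w'$ by $\chi$, and expand the tensor power. A term with $j_+$ factors $w'$ and $j_-$ factors $\overline{w'}$ is multiplied by $\chi(g)^{j_+-j_-}$ under $R\mapsto Rg$. Under this substitution, $\rho_e$ is invariant, and $\rho_o$ is a sum of functions that are multiplied by $\chi(g)^{\pm1}$.

Since $|j_+-j_-|\le K<p-1$, the term has zero integral against $\rho_e$ unless $j_+=j_-$. It has zero integral against $\rho_o$ unless $j_+-j_-=\pm1$. Thus $\rho_e$ sees only terms that are even in $w$, and $\rho_o$ sees only terms that are odd in $w$. This proves (A.6).

**Step 2: the contribution of $h$.** At each point of $(\mathbb R^2)^j$, the function $R\mapsto(\Pi_Rf_\pm)^{\otimes j}$ belongs to $\mathcal P$. Its integral against $h$ is therefore given by $\nu$.

The function $(t,s)\mapsto F(\pm\delta t,s)^{\otimes j}$ belongs pointwise to $\mathcal Q$. By the multinomial formula, its coefficient of $t_1^m$ is
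$$
\frac{(\pm\delta)^m}{m!}\,(\omega_0\cdot\nabla_\Sigma)^m\,U^{\otimes j},\qquad \nabla_\Sigma=\nabla_1+\dots+\nabla_j .
$$
Because $U$ is radial, an in-plane rotation by $\theta$ replaces $\omega_0$ by $\omega_\theta$ in this expression. Also,
$$
\frac1\pi\int_0^{2\pi}\cos(m\theta)(\omega_\theta\cdot z)^m\,d\theta=2^{1-m}H(z).
$$
Equations (A.2) and (A.4) now give
$$
\int(\Pi_Rf_\pm)^{\otimes j}h\,dR=\pm\frac{2^{1-m}\delta^m}{m!}\,H(\nabla_\Sigma)U^{\otimes j},
$$
since $m$ is odd. This proves (3.1) with $\kappa=2^{2-m}\eta\delta^m/m!$.

Evaluated at $(x_1+z,\dots,x_j+z)$, the right side of (3.1) is a derivative in $z$ of a compactly supported function. Its integral over $z$ vanishes, which proves part 2. ∎

### A.5 Proof of part 3

Write $f_r(\omega)=\hat f(r\omega)$, and let $f_{r,\ell}=\alpha_\ell(r)Y_\ell$ be its component in $\mathcal H_\ell$. Define $\tilde f_r$ and $\tilde f_{r,\ell}$ from $\tilde f$ in the same way.

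**Step 1: the norms agree.** Evaluate the Fourier transform of the second moment at $(r\omega_{\psi+\theta},-r\omega_\theta)$ and average over $\theta$. This replaces $\rho$ by $1$. The addition theorem then gives Kam's expression $\sum_\ell\|\tilde f_{r,\ell}\|^2P_\ell(\cos\psi)$ [11]. Hence
$$
\|\tilde f_{r,\ell}\|=\|f_{r,\ell}\|\qquad\text{for all }r,\ell. \tag{A.7}
$$
In particular, $\tilde f_{r,\ell}=0$ for $\ell>\Lambda$, and for odd $\ell$ with $m<\ell<c$.

Suppose that $\tilde f\ne f$. Let $\ell$ be the largest degree in which they differ for some $r$. Fix such an $r$, and put $e=\tilde f_{r,\ell}-f_{r,\ell}\neq0$. We will show that $\langle e,Y_\ell\rangle=0$. Then $\|\tilde f_{r,\ell}\|^2=\|f_{r,\ell}\|^2+\|e\|^2$, which contradicts (A.7).

By (F1) and the maximality of $\ell$, we have $[\tilde f_r-f_r]_\ell=[e]_\ell$. Equality of the first moments gives
$$
\int[e]_\ell\,\rho\,dR=0. \tag{A.8}
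$$
The remaining steps cover all possible values of $\ell$.

**Step 2: $\ell=0$ or $\ell\in S$.** Only the term of (A.5) with in-plane frequency $-\ell$ contributes to (A.8). This term is a positive multiple of $\overline{[Y_\ell]_\ell}$, and (F2) gives $\langle e,Y_\ell\rangle=0$.

**Step 3: $\ell=m$.** Now only $h$ contributes, so $\nu([e]_m)=0$. Since $m<p$, the average over $\Gamma$ in $\nu$ replaces $e$ by its zonal part $\langle e,Y_m\rangle Y_m$. By (F3), $\nu([Y_m]_m)$ is a positive multiple of $\nu(\bar\tau^m)$. The latter equals $1$ by (A.4). Hence $\langle e,Y_m\rangle=0$.

**Step 4: $\ell$ is odd and $\ell<m$.** Choose $r'$ with $\alpha_m(r')\ne0$. By the maximality of $\ell$, we have $[\tilde f_{r'}]_m=[f_{r'}]_m$. Equality of the second moments thus gives
$$
\int[e]_\ell\,[f_{r'}]_m\,\rho\,dR=0.
$$
The number $\ell+m$ is even and less than $c$. By (F3), the only term of $\rho$ that contributes is a positive multiple of $\tau^{\ell+m}$.

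By (A.3), $[f_{r'}]_m$ equals $\alpha_m(r')[Y_m]_m$ plus matrix coefficients of degree at least $c$. The latter integrate to zero against $[e]_\ell\tau^{\ell+m}$, whose degrees are at most $2\ell+m<c$. Therefore
$$
\int[e]_\ell\,\tau^\ell|\tau|^{2m}\,dR=0 .
$$
Since $\tau(RZ_\theta)=\tau(R)$, we may replace $e$ by its zonal part. By (F3), $\langle e,Y_\ell\rangle\int|\tau|^{2\ell+2m}dR=0$, so $\langle e,Y_\ell\rangle=0$. ∎

### A.6 Proof of part 4

Both volumes have support $\mathcal B$, so a congruence between them is orthogonal. Composing it with $x\mapsto-x$ gives $O\in\mathsf O(3)$ with $O\cdot(f_0+w)=f_0-w$. Integration by parts gives
$$
\int x\,(f_0\pm w)\,dx=-\delta|\mathcal B|e_3 .
$$
Hence $Oe_3=e_3$, and so $O\cdot a_+=a_+$. Comparing odd parts gives $O\cdot w=-w$, that is, $O\cdot W=-W$.

In particular, $O$ permutes the planes on which $W$ vanishes. Their unit normals are either horizontal or of the form $\pm gn_i$ with $g\in\Gamma$. Since $O$ preserves third coordinates, Lemma A.1(b) shows that it permutes the vectors $gn_1$.

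In the coordinate $z=k_1+ik_2$, the horizontal part of $n_1$ is real and nonzero. So $O$ acts as $z\mapsto\varrho z$ or $z\mapsto\varrho\bar z$, with $\varrho^p=1$. It carries $\operatorname{Re}z^c$ to $\operatorname{Re}(\varrho'z^c)$ for some $p$-th root of unity $\varrho'$. Because $D^2\ge0$, the relation $O\cdot W=-W$ forces these two functions to have opposite signs almost everywhere. This requires $\varrho'=-1$, which is impossible for odd $p$. ∎

### A.7 Proof of Proposition 3.4

Choose weights $\lambda'_i$ as in (A.4), now for the monomial $t_1^2$. Let $h'\in\mathcal P$ represent the functional
$$
\Phi\mapsto\sum_i\frac{\lambda_i'}{2\pi}\int_0^{2\pi}\Phi(Z_\theta R_i)\,d\theta.
$$
Then $h'$ is invariant under in-plane rotations and has integral $\sum_i\lambda_i'=0$. Put $\rho'=1+\eta'h'$ with $\eta'>0$ small. The computation in Step 2 of Appendix A.4 gives
$$
M^{(j)}_{f_+,\rho'}-M^{(j)}_{f_+,1}=\frac{\eta'\delta^2}{4}\,(\nabla_\Sigma\cdot\nabla_\Sigma)\,U^{\otimes j},\qquad j\le K.
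$$
This integrates to zero over translations. For $j=1$ it is a nonzero multiple of $\Delta U\ne0$. ∎

## Appendix B. Statistical lower bounds

### B.1 A divergence bound

The next lemma is the standard moment-matching argument [1, 6, 9]. We include the proof because we need approximate matching.

**Lemma B.1.** *Let $X,X'$ be random elements of a real $L^2$ space, with norms at most $b$. Put $\Delta_j=\mathbb EX^{\otimes j}-\mathbb EX'^{\otimes j}$. Suppose that $\|\Delta_j\|\le\epsilon_1b^j$ for $j\le K$, and $\|\Delta_j\|\le\epsilon_2b^j$ for all $j$. For $\sigma\ge1$, the laws $P,P'$ of $X+\sigma\xi$ and $X'+\sigma\xi$ satisfy*
$$
\chi^2(P'\|P)\le e^{5b^2}\big(\epsilon_1^2\sigma^{-2}+\epsilon_2^2\sigma^{-2K-2}\big).
$$

*Proof.* Subtract $\mathbb EX$ from both signals, which does not change the divergence. By the binomial formula, the new moment differences $\tilde\Delta_j$ satisfy the same bounds with $2b$ in place of $b$.

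Let $\mathcal L,\mathcal L'$ be the likelihood ratios with respect to pure noise, and let $\mathbb E_0$ be the expectation under pure noise. The first signal now has mean zero, so Jensen's inequality gives $\mathcal L\ge e^{-b^2/2\sigma^2}$. The likelihood ratios of two deterministic signals $x,x'$ have inner product $e^{\langle x,x'\rangle/\sigma^2}$. Expanding this exponential gives
$$
\chi^2(P'\|P)\le e^{b^2/2}\,\mathbb E_0(\mathcal L-\mathcal L')^2=e^{b^2/2}\sum_{j\ge1}\frac{\|\tilde\Delta_j\|^2}{j!\,\sigma^{2j}} .
$$
Splitting the sum at $j=K$ proves the claim. ∎

Suppose that $N\chi^2(P'\|P)\le1/3$. The $N$-fold products then have divergence at most $e^{1/3}-1$, and total variation distance at most $\frac12\sqrt{e^{1/3}-1}<1/3$. Every test then errs with probability at least $1/3$ under one of the hypotheses.

Below, $b$ bounds $\|U\|$ and all the norms $\|\Pi_Rf_\pm\|$.

### B.2 Proof of Theorem 4.1

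Let $X,X'$ be the randomly shifted projections of $f_+,f_-$. For $j\le K$, (3.1) shows that $\Delta_j$ is the average over the torus of a derivative in the shift. Hence $\Delta_j=0$. Lemma B.1, with $\epsilon_1=0$ and $\epsilon_2=2$, bounds the divergence per image by $4e^{5b^2}\sigma^{-2K-2}$. ∎

### B.3 Proof of Theorem 5.1

Divide $\Omega$ into $\lceil\sqrt N\rceil^2$ square cells. Their side satisfies $T\ge\sqrt{\pi/\gamma}>8$. Fix a smooth probability density $\mu_0$ supported in the disk of radius $1/4$, and put $\mu(z)=T^{-2}\mu_0(z/T)$.

In each of $N$ chosen cells, place one particle, displaced from the center of the cell by an independent sample of $\mu$. Every particle stays inside its cell, and the centers are at least $T/2>4$ apart. The positions are therefore admissible. The occupied cells are independent and identically distributed, and the other cells contain only noise.

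Let $\mathcal T_z$ translate all arguments of a function by $z$. Let $\Phi$ be supported in a product of unit disks. Then $\langle\mathcal T_z\Phi,\mathcal T_{z'}\Phi\rangle=0$ for $|z-z'|>2$. For any $\varphi\in C_c(\mathbb R^2)$, it follows that
$$
\Big\|\int\varphi(z)\,\mathcal T_z\Phi\,dz\Big\|^2\le\|\Phi\|^2\iint_{|z-z'|\le2}|\varphi(z)\varphi(z')|\,dz\,dz'\le4\pi\|\varphi\|_2^2\,\|\Phi\|^2. \tag{B.1}
$$

In one cell, $\Delta_j=\int\mu(z)\mathcal T_z\big(M^{(j)}_{f_+,\rho}-M^{(j)}_{f_-,\rho}\big)dz$. Since $\|\mu\|_2=T^{-1}\|\mu_0\|_2$, (B.1) allows $\epsilon_2=CT^{-1}$. For $j\le K$, substitute (3.1) and integrate by parts:
$$
\Delta_j=\kappa\int\big(H(\nabla)\mu\big)(z)\,\mathcal T_zU^{\otimes j}\,dz .
$$
Since $\|H(\nabla)\mu\|_2=CT^{-m-1}$, (B.1) allows $\epsilon_1=CT^{-m-1}$.

We have $T^{-2}\le\gamma<1$ and $m\ge K$. Lemma B.1 therefore bounds the divergence per cell by
$$
C\gamma\big(\gamma^K\sigma^{-2}+\sigma^{-2K-2}\big),
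$$
where $C$ does not depend on $N,\sigma,\gamma$. This proves the bound for our random positions. For any test, some deterministic choice of positions has error at least the average. ∎

## Appendix C. Proof of Theorem 5.2

We omit $\rho$ from the notation. For a tuple $\mathbf u\in(\mathbb R^2)^a$, the tuple $x+\mathbf u$ is obtained by adding $x$ to every entry.

### C.1 Pair measures

Let $\varpi_N=N^{-1}\sum_{i\ne j}\delta_{x_j-x_i}$. Let $\mathcal G$ be the set of nonnegative measures $\varpi$ on $\mathbb R^2$ such that:

- $\varpi$ vanishes on the open disk of radius $4$ about the origin;
- every open disk of radius $2$ has mass at most $1$;
- $\varpi+\delta_0$ is positive definite;
- the closed disk of radius $r_\gamma=8/\sqrt\gamma$ about the origin has mass at least $1/2$.

These conditions are preserved under vague limits, and the second bounds the local mass. So $\mathcal G$ is vaguely compact.

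The first three conditions always hold for $\varpi_N$. For the fourth, consider the particles with no neighbor within distance $r_\gamma$. The disks of radius $r_\gamma/2$ around them are disjoint. For large $N$, these disks lie in a square of area at most $8\pi N/\gamma$, so there are at most $N/2$ of them. Hence $\varpi_N\in\mathcal G$ for large $N$, whatever the positions.

**Lemma C.1.** *If $\varpi\in\mathcal G$, $\varphi\in C_c(\mathbb R^2)$ and $\varphi*\varpi=0$, then $\varphi=0$.*

*Proof.* By the Bochner–Schwartz theorem, $\hat\varpi$ is a nonnegative measure minus Lebesgue measure. If $\varphi\ne0$, then $\hat\varpi$ is concentrated on the zero set of the analytic function $\hat\varphi$, which is Lebesgue-null. Thus $\hat\varpi\ge0$, and $\varpi$ itself is positive definite.

Take a nonzero smooth even function $\vartheta\ge0$ supported in the unit disk. Then $\vartheta*\vartheta*\varpi$ is a continuous positive definite function that vanishes at the origin. It therefore vanishes identically. This forces $\varpi=0$, contrary to the fourth condition. ∎

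### C.2 Identifiability from pairs of particles

For $\mathbf u\in(\mathbb R^2)^a$ and $\mathbf v\in(\mathbb R^2)^2$, define
$$
C_a[f,\varpi](\mathbf u,\mathbf v)=\iint M_f^{(a)}(x+\mathbf u)\,M^{(2)}_f(x-z+\mathbf v)\,dx\,d\varpi(z).
$$

**Lemma C.2.** *Let $f,\tilde f\in\Theta$ with $M_f^{(2)}\ne0$, and let $\varpi,\tilde\varpi\in\mathcal G$. Suppose that $A_f^{(2)}=A^{(2)}_{\tilde f}$, and that $C_a[f,\varpi]=C_a[\tilde f,\tilde\varpi]$ for $a\le d$. Then $M_f^{(a)}=M_{\tilde f}^{(a)}$ for $a\le d$.*

*Proof.* **Step 1: eliminating the positions.** Put $m_{\mathbf u}(x)=M_f^{(a)}(x+\mathbf u)$, and define $\tilde m_{\mathbf u}$ from $\tilde f$ in the same way. Write $\varphi^\vee(x)=\varphi(-x)$. Translating $\mathbf v$ in the hypothesis gives
$$
m_{\mathbf u}^\vee*m_{\mathbf v}*\varpi=\tilde m_{\mathbf u}^\vee*\tilde m_{\mathbf v}*\tilde\varpi .
$$
Apply this both to $\mathbf u$ and to a pair $\mathbf u'\in(\mathbb R^2)^2$, which is allowed because $d\ge2$. Commutativity of convolution gives
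$$
\big(m_{\mathbf u}*\tilde m_{\mathbf u'}-\tilde m_{\mathbf u}*m_{\mathbf u'}\big)^\vee*m_{\mathbf v}*\varpi=0 .
$$
Choose $\mathbf v$ with $m_{\mathbf v}\ne0$. Convolution of compactly supported functions has no zero divisors, so Lemma C.1 shows that the expression in parentheses vanishes. Set the first entries of $\mathbf u$ and $\mathbf u'$ to zero, and take Fourier transforms in all remaining variables. We obtain
$$
\hat M_f^{(a)}(\boldsymbol\zeta)\,\hat M_{\tilde f}^{(2)}(\boldsymbol\zeta')=\hat M_{\tilde f}^{(a)}(\boldsymbol\zeta)\,\hat M_f^{(2)}(\boldsymbol\zeta')\qquad\text{whenever }\sum_i\zeta_i=\zeta_1'+\zeta_2'. \tag{C.1}
$$

**Step 2: a high-frequency limit.** The harmonic degrees of all volumes in $\Theta$ are bounded by some $\Lambda_0$. The power spectrum
$$
S_r(\psi)=\hat M_f^{(2)}(r\omega_\psi,-r\omega_\psi)
$$
is determined by $A^{(2)}_f$, so it is the same for $f$ and $\tilde f$. It is a nonzero analytic function of $r\omega_\psi$, and a trigonometric polynomial in $\psi$ of degree at most $2\Lambda_0$. Along some sequence $r\to\infty$, we therefore have $s_r:=\max_\psi S_r(\psi)>0$ and $S_r/s_r\to S_\infty$, a nonzero trigonometric polynomial.

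For either volume, the function $\hat M^{(2)}(r\omega_{\psi_1},-r\omega_{\psi_2})$ has degree at most $\Lambda_0$ in each angle. By Cauchy–Schwarz it is bounded by $s_r$. Its Lipschitz constant is then $O(s_r)$, by Bernstein's inequality.

Write $\sum_i\zeta_i=r_0\,\omega_{\psi+\pi/2}$, and choose $\theta=O(1/r)$ with $2r\sin\theta=r_0$. The pair $\boldsymbol\zeta'=(r\omega_{\psi+\theta},-r\omega_{\psi-\theta})$ is admissible in (C.1). For both volumes,
$$
\hat M^{(2)}(\boldsymbol\zeta')=S_r(\psi)+O(s_r/r).
$$
Divide (C.1) by $s_r$ and let $r\to\infty$. This gives $\hat M_f^{(a)}(\boldsymbol\zeta)=\hat M_{\tilde f}^{(a)}(\boldsymbol\zeta)$ whenever $S_\infty(\psi)\ne0$. Such $\boldsymbol\zeta$ are dense, and continuity completes the proof. ∎

### C.3 Estimation

Let $X$ be the noise-free micrograph. For a bounded, compactly supported function $\varphi$ on $(\mathbb R^2)^j$, put
$$
\Psi(\mathbf u)=\frac1N\int\varphi(\mathbf u-x)\,dx,\qquad\mathbf u\in\Omega^j.
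$$
Let $Z_\varphi$ be the multiple Wiener–Itô integral of $\Psi$ against the observation $y$. Given $X$, its Wiener chaos expansion shows that it has mean $\langle X^{\otimes j},\Psi\rangle$ and variance
$$
\sum_{i=1}^j\binom ji^2\,i!\,\sigma^{2i}\,\|\Psi_i\|^2 .
$$
Here $\Psi_i$ is the contraction of the symmetrization of $\Psi$ with $X^{\otimes(j-i)}$.

The function $X$ is bounded. The kernel $\Psi$ is $O(1/N)$ and is supported on tuples of bounded diameter. Since $|\Omega|=O(N)$, we get $\|\Psi_i\|^2=O(1/N)$. Changing one rotation changes the conditional mean by $O(1/N)$, so its variance is $O(1/N)$ by the Efron–Stein inequality. Altogether,
$$
\operatorname{Var}Z_\varphi=O(\sigma^{2j}/N),\qquad\text{uniformly over the positions.} \tag{C.2}
$$

Points in the same particle are at distance at most $2$. Points in different particles are at distance more than $2$. Let $\mathcal E_a$ be the set of $(\mathbf u,\mathbf v)$ such that each of the two tuples has diameter at most $2$ and all distances between the tuples exceed $2$. On $\mathcal E_a$, a product of values of $X$ can be nonzero only when $\mathbf u$ falls in one particle and $\mathbf v$ in another. Conversely, every such configuration lies in $\mathcal E_a$. By independence of the rotations,
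$$
\mathbb EZ_{\varphi\mathbf 1_{\mathcal E_a}}=\langle C_a[f,\varpi_N],\varphi\rangle .
$$
In the same way, restricting $\varphi$ to pairs at distance at most $2$ gives an unbiased estimate of $\langle A^{(2)}_f,\varphi\rangle$.

Choose countably many continuous, compactly supported test functions that determine $A^{(2)},C_1,\dots,C_d$. Let $\mathbf Z$ be the sequence of their estimates. Let $\mathbf m(f,\varpi)$ be the sequence of the corresponding pairings with $A_f^{(2)}$ and $C_a[f,\varpi]$. Give sequences the metric
$$
\operatorname{dist}(\mathbf a,\mathbf b)=\sum_k2^{-k}\min\{1,|a_k-b_k|\}.
$$
The map $\mathbf m$ is continuous on the compact set $\Theta\times\mathcal G$. Let $(f^*,\varpi^*)$ be a measurable minimizer of $\operatorname{dist}(\mathbf Z,\mathbf m(\cdot,\cdot))$ on that set.

All the statistics have order at most $d+2$. If $N/\sigma^{2d+4}\to\infty$, then (C.2) gives
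$$
\operatorname{dist}\big(\mathbf m(f^*,\varpi^*),\mathbf m(f,\varpi_N)\big)\le2\operatorname{dist}\big(\mathbf Z,\mathbf m(f,\varpi_N)\big)\longrightarrow0
$$
in probability, uniformly over the positions.

Finally, fix $\epsilon>0$. Consider all $\varpi,\tilde\varpi\in\mathcal G$ and all $\tilde f\in\Theta$ at distance at least $\epsilon$ from the congruence class of $f$. By Lemma C.2 and the hypothesis on $f$, the distance between $\mathbf m(\tilde f,\tilde\varpi)$ and $\mathbf m(f,\varpi)$ is positive on this compact set. It is therefore bounded away from zero. Hence $f^*$ lies within $\epsilon$ of the congruence class of $f$ with probability tending to one. ∎

## References

1. E. Abbe, J. M. Pereira, A. Singer. Estimation in the group action channel. *IEEE International Symposium on Information Theory*, 2018.
2. A. Balanov, T. Bendory, D. Edidin. Orbit recovery under the rigid motions group. arXiv:2512.07405, 2025.
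3. A. Balanov, T. Bendory, D. Edidin. Group-invariant moments under tomographic projections. arXiv:2604.08330, 2026.
4. A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, N. Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.
5. A. Balanov, S. Kreymer, T. Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980, 2025.
6. A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, A. S. Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 2023.
7. T. Bendory, N. Boumal, W. Leeb, E. Levin, A. Singer. Toward single particle reconstruction without particle picking: breaking the detection limit. *SIAM J. Imaging Sci.* 16, 2023.
8. T. Bendory, D. Edidin, J. Katz, S. Kreymer, N. Sharon. Provable orbit recovery over SO(3) from the non-uniform second moment. arXiv:2602.20590, 2026.
9. A. S. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.* 2, 2019.
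10. F. A. Grünbaum, C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Cryst. A* 51, 1995.
11. Z. Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. *J. Theoret. Biol.* 82, 1980.
12. T.-Y. Lan, T. Bendory, N. Boumal, A. Singer. Multi-target detection with an arbitrary spacing distribution. *IEEE Trans. Signal Process.* 68, 2020.
13. F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.
14. N. Sharon, J. Kileel, Y. Khoo, B. Landa, A. Singer. Method of moments for 3D single particle ab initio modeling with non-uniform distribution of viewing angles. *Inverse Problems* 36, 2020.
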